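# Linear Expansions and Efficient Estimation of a Distribution Function from Ranked Set Samples of Any Set Size and Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent observations, the $i$-th of which is distributed as the $R_i$-th smallest of $k$ draws from an unknown continuous distribution function $F$. Dümbgen and Zamanzade (2020) derived linear expansions for a moment estimator and a pointwise likelihood estimator of $F$. They assumed that $k$ is fixed and that both extreme ranks have positive limiting frequencies. We prove finite-sample expansions for every set size and every allocation of ranks, with constants depending on neither. On the scale of expected counts the remainder is $O(\log^5 n)$, uniformly over the real line. In judgement post-stratification this yields asymptotic normality for set sizes up to $n^2$, apart from logarithmic factors, and for these two estimators the exponent $2$ is optimal.

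The same expansion holds for a new rank-based estimator, whose variance matches a finite-sample minimax lower bound. It is strictly more efficient than the pointwise likelihood estimator as soon as two different ranks are used, and the gain is unbounded over designs and set sizes.

## 1 Introduction

When units are much cheaper to compare than to measure, it pays to record the position of each measured unit within a set of $k$ units. In ranked set sampling (RSS; McIntyre 1952) these positions are prescribed. In judgement post-stratification (JPS; MacEachern et al. 2004) they are observed afterwards, and they are independent and uniform on $\{1,\dots,k\}$. If the ranking can be automated, $k$ need not be small. If only part of the distribution matters, many ranks may never be used.

Both schemes produce independent pairs $(X_i,R_i)$, $1\le i\le n$, with
$$
\mathbb P(X_i\le x\mid R_i=r)=B_r(F(x)).
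$$
Here $B_r$ is the distribution function with density $\beta_r(t)=k\binom{k-1}{r-1}t^{r-1}(1-t)^{k-r}$. All probabilities below are conditional on the ranks, unless stated otherwise. The *design* is the vector of stratum sizes $N_{nr}=\#\{i:R_i=r\}$, and it is *balanced* if these are equal. We write $\pi_{nr}=N_{nr}/n$ and
$$
H=\sum_{r=1}^kN_{nr}B_r,\qquad h=H',\qquad \nu=\sum_{r=1}^kN_{nr}B_r(1-B_r).
$$
If $\hat F_n$ is the empirical distribution function of the $X_i$, then $n\hat F_n(x)$ has mean $H(F(x))$ and variance $\nu(F(x))$. We regard $\nu$ as a local effective sample size.

Dümbgen and Zamanzade (2020) compared three estimators of $F$. The first is the stratified estimator of Stokes and Sager (1988). When no stratum is empty it is exactly linear, so it needs no expansion. The second is the moment estimator $\hat F_n^{\rm M}=H^{-1}(n\hat F_n)$ of Chen (2001). The third is the pointwise likelihood estimator
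$$
\hat F_n^{\rm L}(x)=\operatorname*{arg\,max}_{p\in[0,1]}\sum_{i=1}^n\Bigl(1_{[X_i\le x]}\log B_{R_i}(p)+1_{[X_i>x]}\log(1-B_{R_i}(p))\Bigr).
$$
Let $\hat B_n^{\rm Z}$ denote the estimator $\hat F_n^{\rm Z}$ computed from the variables $F(X_i)$. Their main theorem states that for fixed $k$, for $\pi_{nr}\to\pi_r$ with $\pi_1,\pi_k>0$, and for $0\le\delta<1/2$,
$$
\sup_{0<t<1}\frac{\bigl|\sqrt n(\hat B_n^{\rm Z}(t)-t)-\mathbb V_n^{\rm Z}(t)\bigr|}{t^\delta(1-t)^\delta}\ \to_p\ 0,\qquad {\rm Z=M,L},\tag{1}
$$
with linear processes $\mathbb V_n^{\rm Z}$ recalled in Section 3. They also showed that $\hat F_n^{\rm L}$ has the smallest asymptotic variance of the three. The more recent limit theorems of Azizi Kouhanestani et al. (2024) for JPS likewise keep $k$ fixed.

The estimator $\hat F_n^{\rm L}$ should be distinguished from the maximizer of the full likelihood (Kvam and Samaniego 1994). Huang (1997) proved that the latter is asymptotically Gaussian and efficient for balanced designs with fixed $k$. Our model is also a transformation model, since $F(X_i)$ has a known law. The use of Sturm–Liouville equations and rank statistics for efficient inference in fixed models of that type goes back to Bickel (1986); see also Bickel and Ritov (1997) and Dabrowska (2006). We borrow this idea, together with the expansion of rank statistics due to Chernoff and Savage (1958) and a formula of Davies and Harrell (1987) for Green's functions. Our contribution is a theory that is uniform in the set size, the design and the argument of $F$.

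Section 2 constructs a new estimator $\hat F_n^{\rm E}$. Section 3 contains the main result, a finite-sample linear expansion of $\hat F_n^{\rm M}$, $\hat F_n^{\rm L}$ and $\hat F_n^{\rm E}$ with no condition on $k$ or the design. It implies (1) with a polynomial rate, and a normal approximation governed by $\nu$. We then show that $\hat F_n^{\rm E}$ is efficient, whereas $\hat F_n^{\rm L}$ can be arbitrarily inefficient. All proofs are in the appendix.

## 2 Construction of the estimators and exact inference

**The count scale.** The variables $S_i=H(F(X_i))$ take values in $(0,n)$. They have distribution functions $G_i=B_{R_i}\circ H^{-1}$ and smooth positive densities $g_i$. Put
$$
v_i=G_i(1-G_i),\quad u_i=\frac{g_i}{v_i},\quad \chi_i=\frac{g_i'}{g_i},\quad V=\sum_iv_i=\nu\circ H^{-1},\quad J=\sum_ig_i\chi_i^2 .
$$
Differentiating $\sum_iG_i(s)=s$ gives
$$
\sum_ig_i=1,\qquad\sum_ig_i\chi_i=0,\qquad\sum_ig_i\chi_i'=-J.\tag{2}
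$$
Let $\mu(t)$ and $\sigma^2(t)$ be the mean and variance of the distribution on $\{1,\dots,k\}$ with weights $N_{nr}\beta_r(t)/h(t)$. Then
$$
\chi_i(H(t))=\frac{R_i-\mu(t)}{t(1-t)h(t)},\qquad J(H(t))=\frac{\sigma^2(t)}{(t(1-t)h(t))^2}.\tag{3}
$$

For $s=H(t)$ write $Y(s)=\#\{i:S_i\le s\}$ and $\hat s^{\rm Z}=H(\hat B_n^{\rm Z}(t))$. Thus $\hat s^{\rm M}=Y(s)$. If $Y(s)\in\{0,n\}$, then also $\hat s^{\rm L}=Y(s)$. Otherwise, by Lemma 1 of Dümbgen and Zamanzade (2020), $\hat s^{\rm L}$ is the unique solution $z\in(0,n)$ of
$$
\sum_iu_i(z)\bigl(1_{[S_i\le s]}-G_i(z)\bigr)=0.\tag{4}
$$

**A new estimator.** For any given design, $\sigma^2(t)=O(t(1-t))$ and $H(t)(n-H(t))=O(t(1-t)h(t))$ at both ends of $(0,1)$. Hence $\int_0^nz(n-z)J(z)\,dz<\infty$ by (3). Picard iteration therefore solves the equations
$$
\varphi_1(s)=s+\int_0^s(s-z)J(z)\varphi_1(z)\,dz,\qquad
\varphi_2(s)=n-s+\int_s^n(z-s)J(z)\varphi_2(z)\,dz.\tag{5}
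$$
Both functions satisfy $\varphi''=J\varphi$, and $\omega=\varphi_1'\varphi_2-\varphi_1\varphi_2'$ is a positive constant. The associated Green's function and its diagonal are
$$
\Gamma(x,z)=\varphi_1(\min(x,z))\,\varphi_2(\max(x,z))/\omega,\qquad\gamma(x)=\Gamma(x,x).
$$
We set $\Gamma=0$ if an argument equals $0$ or $n$. A prime on $\Gamma$ denotes the left derivative in the second argument.

Let $Q_i=n\hat F_n(X_i)-1/2$, and let $\bar\chi_i$ be $\chi_i$ truncated to $[-1,1]$. For $y=0,1,\dots,n$ put
$$
T(y)=\sum_{i=1}^n\Gamma(y,Q_i)\,\bar\chi_i(Q_i),
$$
and define
$$
\hat F_n^{\rm E}(x)=H^{-1}\Bigl(\min\Bigl\{n,\ \max_{y=0,\dots,n\hat F_n(x)}\bigl(y+T(y)\bigr)\Bigr\}\Bigr).
$$
This is a one-step correction of $\hat F_n^{\rm M}$, made monotone. It is a distribution function and involves no tuning parameter.

**Computations and confidence bands.** The functions $\varphi_1,\varphi_2,\mu,h$ depend only on the design and can be tabulated in advance. After the data are sorted, the product form of $\Gamma$ yields all values $T(y)$ from two cumulative sums.

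Almost surely $\hat F_n^{\rm Z}=\hat B_n^{\rm Z}\circ F$ for ${\rm Z=M,L,E}$, and the law of $\hat B_n^{\rm Z}$ does not depend on $F$. So the exact Kolmogorov–Smirnov bands of Dümbgen and Zamanzade (2020) can also be centered at $\hat F_n^{\rm E}$ and calibrated by simulation.

## 3 Finite-sample and asymptotic considerations

Throughout, $n\ge3$, $k\ge1$ and the design are arbitrary. We write
$$
\lambda=\log n,\qquad\Lambda=\min(k,\log n),\qquad\epsilon_n=\Lambda^3\lambda^2\le\log^5n .
$$
The letters $c,C$ denote positive constants, which are absolute unless another dependence is stated.

**Linear expansions and limit theorems.** With $\eta_i(s)=1_{[S_i\le s]}-G_i(s)$, define
$$
W^{\rm M}(s)=\sum_i\eta_i(s),\qquad
W^{\rm L}(s)=\frac{\sum_iu_i(s)\eta_i(s)}{\sum_iu_i(s)g_i(s)},\qquad
W^{\rm E}(s)=\sum_i\bigl(\Gamma'(s,S_i)+\Gamma(s,S_i)\chi_i(S_i)\bigr).
$$
Each is a sum of independent centered variables. Put
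$$
\mathbb V_n^{\rm Z}(t)=\sqrt n\,W^{\rm Z}(H(t))/h(t),\qquad K_n^{\rm Z}(t)=\operatorname{Var}\mathbb V_n^{\rm Z}(t).
$$
For ${\rm Z=M,L}$ these are the processes in (1).

**Theorem 1 (Linear expansion).** *For every $a>0$ there is a constant $C$, depending only on $a$, such that the following statements hold for ${\rm Z=M,L,E}$ with probability at least $1-n^{-a}$.*

*(a) For all $t\in(0,1)$,*
$$
\bigl|H(\hat B_n^{\rm Z}(t))-H(t)-W^{\rm Z}(H(t))\bigr|\le C\epsilon_n .
$$

*(b) For all $t$ with $\nu(t)\ge C\Lambda\epsilon_n$,*
$$
\bigl|\sqrt n(\hat B_n^{\rm Z}(t)-t)-\mathbb V_n^{\rm Z}(t)\bigr|\le C\epsilon_n\sqrt n/h(t).
$$

*(c) The inequality in (b) holds for all $t\in(0,1)$ if $h(t)$ is replaced by $\inf h$.*

Part (a) says that linearization costs the equivalent of at most $C\log^5n$ observations. This includes the tails and regions which the design leaves almost unobserved. For balanced designs $h\equiv n$, so (c) gives the uniform remainder $Cn^{-1/2}\log^5n$ for every $k$.

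The factor $\epsilon_n$ in (b) cannot be replaced by $o(1)$. Indeed, for fixed $k$, $t$ and proportions $\pi_{nr}$, Taylor's formula shows that the remainder for ${\rm Z=M}$ equals
$$
-\frac{h'(t)}{2h(t)\sqrt n}\,\mathbb V_n^{\rm M}(t)^2+o_p(n^{-1/2}).
$$

**Corollary 2 (Asymptotic distribution).** *Let $\Phi$ be the standard normal distribution function. For ${\rm Z=M,L,E}$ and $t\in(0,1)$,*
$$
\sup_{x\in\mathbb R}\Bigl|\mathbb P\Bigl(\sqrt n(\hat B_n^{\rm Z}(t)-t)\le x\sqrt{K_n^{\rm Z}(t)}\Bigr)-\Phi(x)\Bigr|\le C\epsilon_n\sqrt{\Lambda/\nu(t)} .
$$
*Conversely, for ${\rm Z=M,L}$ the law of $\hat B_n^{\rm Z}(t)$ has an atom of mass at least $e^{-4\nu(t)}$.*

Thus $\nu(t)/\log^{11}n\to\infty$ suffices for asymptotic normality. For ${\rm Z=M,L}$ the condition $\nu(t)\to\infty$ is necessary.

In JPS with fixed $t$, the random quantity $\nu(t)$ is a sum of independent variables in $[0,1/4]$. Its mean has order $n/\sqrt k$, by the formula for $K_n^{\rm M}$ in Theorem 5(d). Hence the normal approximation holds, in probability over the ranks, whenever $k=o(n^2/\log^{22}n)$. It fails for ${\rm Z=M,L}$ if $k\ge cn^2$.

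**Corollary 3 (Fixed set size).** *Let $k$ be fixed and $\pi_{nr}\to\pi_r$ with $\pi_1,\pi_k>0$. For ${\rm Z=M,L,E}$ and $0\le\delta<1/2$, the supremum in (1) is $O_p(n^{\delta-1/2}\log^2n)$. Moreover, $\sqrt n(\hat B_n^{\rm E}(t)-t)$ converges in distribution in $\ell_\infty([0,1])$ to a centered continuous Gaussian process with variance function $\lim_nK_n^{\rm E}$.*

**Relative asymptotic efficiencies.** The next result shows that no estimator improves on the variance $K_n^{\rm E}$ in the local minimax sense.

**Theorem 4 (Lower bound).** *Let $F_o$ be continuous, let $t=F_o(x)$ satisfy $\nu(t)\ge1$, and let $b\ge1$. Denote by $\mathcal F_b$ the set of continuous distribution functions $F$ with $\|H\circ F-H\circ F_o\|_\infty\le b\sqrt{\nu(t)}$. Every estimator $\tilde F_n$ satisfies*
$$
\sup_{F\in\mathcal F_b}n\,\mathbb E_F\bigl(\tilde F_n(x)-F(x)\bigr)^2\ \ge\ K_n^{\rm E}(t)\Bigl(1-\frac{\pi^2}{b^2}-\frac{Cb\Lambda}{\sqrt{\nu(t)}}\Bigr).
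$$
*If $b$ is fixed, $\log k=O(\log n)$ and $\nu(t)/(\Lambda\epsilon_n^2)\to\infty$, then for $\hat F_n^{\rm E}$ the left-hand side is at most $(1+o(1))K_n^{\rm E}(t)$.*

Rescaling (5) shows that $K_n^{\rm E}$, like $K_n^{\rm M}$ and $K_n^{\rm L}$, depends only on $k$ and the proportions $\pi_{nr}$. The following comparisons therefore persist as $n\to\infty$ with fixed proportions.

**Theorem 5 (Relative efficiencies).** *Let $t\in(0,1)$.*

*(a) $K_n^{\rm E}(t)\le K_n^{\rm L}(t)\le K_n^{\rm M}(t)$. The first inequality is strict unless $R_1=\dots=R_n$.*

*(b) If $\nu(t)\ge1$, then $K_n^{\rm M}(t)\le C\min(k,\log n)\,K_n^{\rm E}(t)$.*

*(c) For every odd $k\ge3$ there is a design with $K_n^{\rm L}(1/2)/K_n^{\rm E}(1/2)\ge c\sqrt k/\log k$.*

*(d) Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. For balanced designs,*
$$
K_n^{\rm E}(t)=\sum_{j\ge1}\frac{j(j+1)}{j(j+1)+k-1}\Bigl(\int_0^tP_j\Bigr)^2 .
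$$
*For such designs, as $k\to\infty$ with $t$ fixed,*
$$
K_n^{\rm E}(t)\sim\sqrt{\frac{t(1-t)}{4k}},\qquad K_n^{\rm M}(t)\sim\sqrt{\frac{t(1-t)}{\pi k}} .
$$

**Numerical examples.** For a balanced design with $k=2$, part (d) gives $K_n^{\rm E}(1/2)\approx0.185$, against $K_n^{\rm L}(1/2)=K_n^{\rm M}(1/2)=0.1875$. As $k\to\infty$, the ratio $K_n^{\rm M}/K_n^{\rm E}$ for balanced designs tends to $2/\sqrt\pi\approx1.128$. The large gains in (c) come from very unbalanced designs.

## Conclusions and future research

The linear approximation of the moment and pointwise likelihood estimators needs neither a bounded set size nor any balance among the ranks. Up to logarithmic factors, their asymptotic normality is decided by the single number $\nu(t)$. Under the same sufficient condition, a simple rank correction of the moment estimator attains the efficient asymptotic variance.

We have not optimized the powers of $\log n$, and we have not analyzed the full likelihood maximizer for growing $k$. All results assume perfect rankings, and the sensitivity of $\hat F_n^{\rm E}$ to ranking errors remains to be studied.

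## Appendix

We use three known inequalities; see Freedman (1975), Petrov (1995) and Gill and Levit (1995), respectively.

**Proposition 6.** *(a) Let $\xi_i$ be martingale differences with $|\xi_i|\le b$, whose conditional variances sum to at most $v$. Then $\mathbb P(|\sum_i\xi_i|>2\sqrt{vx}+2bx)\le2e^{-x}$ for $x>0$.*

*(b) Let $\xi_i$ be independent and centered with total variance $v>0$. The distribution function of $v^{-1/2}\sum_i\xi_i$ differs from $\Phi$ by at most $Cv^{-3/2}\sum_i\mathbb E|\xi_i|^3$.*

*(c) Consider densities which are absolutely continuous in $\theta\in[-b,b]$, with centered scores and Fisher information $I(\theta)$. Give $\theta$ the prior density $b^{-1}\cos^2(\pi\theta/(2b))$. If $p$ is continuously differentiable, every estimator of $p(\theta)$ has quadratic Bayes risk at least $(\mathbb Ep'(\theta))^2/(\mathbb EI(\theta)+\pi^2/b^2)$.*

Uniformity in $k$ comes from the following lemma.

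**Lemma 7.** *The function $V$ is 1-Lipschitz and vanishes at $0$ and $n$. Put $u_*=\min_iu_i$, $\Lambda_i=\min\{k,\log(n/v_i)\}$ and $\bar\Lambda=\min\{k,\log(n/V)\}$. On $(0,n)$,*
$$
u_i\le C\Lambda_iu_*,\qquad u_*\le\frac1V\le\sum_iu_ig_i,\qquad
|\chi_i^{(j-1)}|\le C\Bigl(\frac{\Lambda_i}V\Bigr)^j\quad(j=1,2,3),
$$
$$
\sqrt J+\bigl|(\log h\circ H^{-1})'\bigr|\le C\bar\Lambda/V .
$$

**Proof.** The first assertion follows from $V'=\sum_ig_i(1-2G_i)$. Since $\sum_iu_iv_i=1$, we have $u_*V\le1$. The Cauchy–Schwarz inequality gives $1\le V\sum_iu_i^2v_i=V\sum_iu_ig_i$.

Put $w_r=\beta_r/(B_r(1-B_r))$ and $\tilde w_r(t)=t(1-t)w_r(t)$, so that $u_i\circ H=w_{R_i}/h$. Let $\xi\sim{\rm Bin}(k,t)$. Then $B_r(t)=\mathbb P(\xi\ge r)$ and $t(1-t)\beta_r(t)=\operatorname{Cov}(\xi,1_{[\xi\ge r]})$. Therefore
$$
\tilde w_r(t)=\mathbb E(\xi\mid\xi\ge r)-\mathbb E(\xi\mid\xi<r)\in[1,k].
$$
Let $\varsigma^2=1+kt(1-t)$. By Proposition 6(b), all atoms of $\xi$ have mass at most $C/\varsigma$. Hence
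$$
\tilde w_r(t)\ge\mathbb E|\xi-r+1/2|\ge c\varsigma.
$$
On the other hand, $e^x\le1+x+x^2$ for $|x|\le1$ implies $\mathbb E\exp(\pm(\xi-kt)/\varsigma)\le e$. Jensen's inequality gives $|\mathbb E(\xi-kt\mid A)|\le\varsigma\log(e/\mathbb P(A))$ for every event $A$. Thus $\tilde w_r\le3\varsigma\log(1/(B_r(1-B_r)))$, and
$$
u_i\le C\min\{k,\log(1/v_i)\}\,u_* .
$$

It follows that
$$
\sum_ig_iu_i^j\le C(\bar\Lambda/V)^j,\qquad j=1,2,3.\tag{6}
$$
Indeed, $u_i\le C\bar\Lambda/V$ if $v_i\ge(V/n)^2$. For every other index,
$$
g_iu_i^j=v_iu_i^{j+1}\le C\sqrt{v_i}/V^{j+1}\le C/(nV^j).
$$

Now let $\psi_r=\beta_r'/\beta_r$. Log-concavity of $\beta_r$ gives $-\beta_r/(1-B_r)\le\psi_r\le\beta_r/B_r$, so $|\psi_r|\le w_r$. Direct calculation shows that
$$
t^2(1-t)^2|\psi_r'|=(k-1)t(1-t)+(1-2t)t(1-t)\psi_r\le C\tilde w_r^2,\qquad
|\psi_r''|\le\frac{2|\psi_r'|}{t(1-t)}.
$$
Hence $|\psi_r^{(j-1)}|\le Cw_r^j$ and $|\beta_r^{(j)}|\le C\beta_rw_r^j$ for $j\le3$. Together with (6), this yields, at corresponding points $t$ and $s=H(t)$,
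$$
|\psi_{R_i}^{(j-1)}|/h^j\le C(\Lambda_i/V)^j,\qquad|h^{(j)}|/h^{j+1}\le C(\bar\Lambda/V)^j .
$$
Assign weight $j$ to $\psi_{R_i}^{(j-1)}/h^j$ and to $h^{(j)}/h^{j+1}$. We have $\chi_i=\psi_{R_i}/h-h'/h^2$ and $d/ds=h^{-1}d/dt$. So $\chi_i^{(j-1)}$ is a universal polynomial in these quantities, homogeneous of weight $j$. Since $\bar\Lambda\le\Lambda_i$, the bounds on $\chi_i^{(j-1)}$ follow.

Finally, $(\log h\circ H^{-1})'=h'/h^2$. Also, $J$ is the variance of the numbers $\psi_{R_i}/h$ under the weights $g_i$, so $J\le\sum_ig_iu_i^2$. ∎

**Lemma 8.** *Let $x,z\in(0,n)$, $\Theta(x,z)=\Gamma(x,z)/\gamma(z)$ and $\mathcal E(f,\tilde f)=\int_0^n(f'\tilde f'+Jf\tilde f)$.*

*(a) The function $\Gamma(x,\cdot)$ increases on $[0,x]$ and decreases on $[x,n]$. Away from $x$ it satisfies $\Gamma''=J\Gamma$, and $\Gamma'$ jumps by $-1$ at $x$. Moreover, $|\Gamma'|\le\Theta\le1$, $|\gamma'|\le1$, and*
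$$
\int\Gamma(x,z)J(z)\,dz\le1,\qquad\int|z-x|\,\Gamma(x,z)J(z)\,dz\le2\gamma(x).
$$
*If $f$ is Lipschitz and $f(0)=f(n)=0$, then $\mathcal E(\Gamma(x,\cdot),f)=f(x)$.*

*(b) The summands of $W^{\rm E}(x)$ are centered, and*
$$
\operatorname{Cov}(W^{\rm E}(x),W^{\rm E}(z))=\Gamma(x,z),\qquad\operatorname{Cov}(W^{\rm E}(x),\eta_i(z))=\Gamma(x,z)g_i(z).
$$

*(c) We have $\gamma\le V$ everywhere, and $\gamma\ge cV/\Lambda$ where $V\ge1$.*

*(d) With $\varrho(x,z)=|\int_x^z(V+1)^{-1}|$,*
$$
\Gamma(x,z)^2\le V(x)V(z)e^{-\varrho(x,z)},\qquad\Theta(x,z)^2\le ne^{1-\varrho(x,z)} .
$$

**Proof.** (a) By (5), $\varphi_1$ and $\varphi_2$ are positive and convex, with $\varphi_1$ increasing and $\varphi_2$ decreasing. Also
$$
(\log(\varphi_1/\varphi_2))'=\varphi_1'/\varphi_1+|\varphi_2'|/\varphi_2=1/\gamma.\tag{7}
$$
This gives the pointwise statements. The remaining ones follow by integrating $\Gamma''=J\Gamma$ by parts on either side of $x$.

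(b) The $i$-th summand equals $(\Gamma(x,\cdot)g_i)'/g_i$, evaluated at $S_i$. Since $g_i\le1$, integration gives its mean and the second covariance. By (2), the first covariance equals $\mathcal E(\Gamma(x,\cdot),\Gamma(z,\cdot))=\Gamma(x,z)$.

(c) If $W=\sum_ic_i\eta_i(x)$ with $\sum_ic_ig_i(x)=1$, part (b) shows that
$$
\operatorname{Var}W=\gamma(x)+\operatorname{Var}(W-W^{\rm E}(x)).\tag{8}
$$
Taking $c_i=1$ gives $\gamma\le V$. If $V(x)\ge1$, let $f$ be the tent function of height one and half-width $V(x)/(2\Lambda)$ centered at $x$. Lemma 7 gives $\mathcal E(f,f)\le C\Lambda/V(x)$. By (a) and Cauchy–Schwarz, $1=f(x)^2\le\gamma(x)\mathcal E(f,f)$.

(d) Equation (7) yields the Davies–Harrell formula $\Gamma(x,z)^2=\gamma(x)\gamma(z)\exp(-|\int_x^z1/\gamma|)$, and hence the first bound. The second is trivial if $|z-x|<1$. By symmetry suppose that $z\ge x+1$. On $[x,n)$ the function $\Theta(x,\cdot)=\varphi_1(x)/\varphi_1$ decreases, and $(\varphi_2/\varphi_1)'=-\omega/\varphi_1^2$. Thus
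$$
\Theta(x,z)^2\le\int_{z-1}^n\Theta(x,\cdot)^2=\gamma(x)\exp\Bigl(-\int_x^{z-1}\frac1\gamma\Bigr)\le ne^{1-\varrho(x,z)}.\qquad∎
$$

**Proof of Theorem 1.** Constants, including those in $O(\cdot)$, depend only on $a$. Relabel the observations so that $R_1\le\dots\le R_n$. Put
$$
M_j=\sum_{i\le j}\eta_i,\qquad M(s)=M_n(s)=Y(s)-s,\qquad d(s)=\sqrt{\lambda(V(s)+\lambda)} .
$$
Note that $d(z)\le d(s)+\sqrt{\lambda|z-s|}$. We shall prove that, for all $s\in(0,n)$,
$$
\hat s^{\rm Z}-s=W^{\rm Z}(s)+O(\epsilon_n),\qquad|W^{\rm Z}(s)|\le C(\Lambda d(s)+\epsilon_n).\tag{9}
$$
We work on four events $\Omega_1,\dots,\Omega_4$, each of probability at least $1-n^{-a}/4$. The last three come from Proposition 6(a) with $x=C\lambda$ and a union bound over $O(n^3)$ cases.

*Step 1: Preparations.* Let $\alpha=n^{-a-3}$, and let $\Omega_1$ be the event that $\alpha\le G_i(S_i)\le1-\alpha$ for all $i$.

Let $\Omega_2$ be the event that every interval of length one contains at most $C\lambda$ of the $S_i$, and that
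$$
\max_j|M_j(s)|\le Cd(s)\qquad\text{for all }s.\tag{10}
$$
Proposition 6(a) applies to the counts $Y(y)-Y(y-1)$, which have mean one, and to $M_j(y)$ for integers $y$. For $y-1\le s\le y$ we then use $|M_j(s)-M_j(y)|\le Y(y)-Y(y-1)+1$. This already proves (9) for ${\rm Z=M}$.

Call an index $i$ *active* for a compact interval $\mathcal J\subset(0,n)$ if $G_i(z)\in[\alpha,1-\alpha]$ for some $z\in\mathcal J$. Since $G_i$ decreases in $i$, the active indices are consecutive. For an inactive index we have $v_i<\alpha$ on $\mathcal J$, and on $\Omega_1$ the point $S_i$ lies on the same side of $\mathcal J$ as its median. Using $v\log^3(n/v)\le C\sqrt{nv}$, we obtain for $s,z\in\mathcal J$
$$
|1_{[S_i\le s]}-G_i(z)|\le2v_i(z)\quad(i\text{ inactive}),\qquad\sum_{i\text{ inactive}}v_i(z)\Lambda_i(z)^3\le C.\tag{11}
$$

Next we partition $(0,n]$. For a large constant $C_*\ge8$, let $z_0=0$ and, until $n$ is reached,
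$$
D_m=V(z_m)+C_*\lambda,\qquad z_{m+1}=\min(n,z_m+D_m/8),
$$
$$
\mathcal B_m=(z_m,z_{m+1}],\qquad\mathcal B_m^*=\{z\in[0,n]:|z-z_m|\le D_m/4\}.
$$
There are at most $n$ blocks $\mathcal B_m$. If $C_*$ is large enough, (10) gives $|M|+1\le D_m/8$ on the closure of $\mathcal B_m$. Consequently $\mathcal B_m$ contains at most $D_m$ of the $S_i$. Moreover, $s\in\mathcal B_m$ implies $Y(s)\in\mathcal B_m^*$, and $S_i\in\mathcal B_m$ implies $Q_i\in\mathcal B_m^*$.

Call the block *dense* if $V(z_m)\ge C_*\lambda$, and *sparse* otherwise. For a sparse block $D_m\le2C_*\lambda$, so $V\le C\lambda$ on $\mathcal B_m^*$. For a dense block, $D_m/4\le V\le5D_m/4$ on $\mathcal B_m^*$, and in particular $\mathcal B_m^*\subset(0,n)$.

Since $|v_i'|/v_i\le u_i$, Lemma 7 gives $|(\log\log(n/v_i))'|\le C/V$. So for a dense block, $\log(n/v_i)$ varies by at most a constant factor on $\mathcal B_m^*$. If $i$ is active for $\mathcal B_m^*$, it follows that throughout this interval
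$$
u_i\le C\Lambda/D_m,\qquad|\chi_i^{(j-1)}|\le C(\Lambda/D_m)^j\quad(j=1,2,3).\tag{12}
$$
These constants do not depend on $C_*$. We may therefore fix $C_*$ so large that (12) implies $\bar\chi_i=\chi_i$ on $\mathcal B_m^*$. On $\Omega_1$, every $i$ with $S_i\in\mathcal B_m$ is active for $\mathcal B_m^*$.

*Step 2: The estimator L.* For numbers $c_i$ with consecutive indices, put $\|(c_i)\|=\max|c_i|+\sum|c_{i+1}-c_i|$. This norm is submultiplicative, and it is at most $3\max|c_i|$ for monotone sequences. Summation by parts and (10) give
$$
\Bigl|\sum_ic_i\eta_i(s)\Bigr|\le C\|(c_i)\|\,d(s).\tag{13}
$$
The densities $\beta_r$ have monotone likelihood ratios. Hence $u_i=g_i/G_i+g_i/(1-G_i)$ is a sum of two nonnegative sequences that are monotone in $i$. Apply (13) to the indices active for $\{z\}$, and (11) to the others. By Lemma 7,
$$
\Bigl|\sum_iu_i(z)\eta_i(z)\Bigr|\le C\Lambda u_*(z)d(z)\qquad\text{for all }z\in(0,n).\tag{14}
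$$
In particular, $|W^{\rm L}|\le C\Lambda d$.

Write $\hat s=\hat s^{\rm L}$ and $\Delta=\hat s-s$. If $0<Y(s)<n$, equation (4) gives
$$
\sum_iu_i(\hat s)\eta_i(\hat s)=\sum_iu_i(\hat s)\bigl(1_{[S_i\le\hat s]}-1_{[S_i\le s]}\bigr).
$$
All terms on the right have the same sign, so (14) implies $|Y(\hat s)-Y(s)|\le C\Lambda d(\hat s)$. Together with (10), this gives $|\Delta|\le C\Lambda(d(s)+\sqrt{\lambda|\Delta|})$. Hence
$$
|\Delta|\le C(\Lambda d(s)+\Lambda^2\lambda).\tag{15}
$$
This also holds if $Y(s)\in\{0,n\}$, because then $\Delta=M(s)$.

Fix a large constant $C'$. If $V(s)\le C'\Lambda^4\lambda$, both $\Delta$ and $W^{\rm L}(s)$ are $O(\Lambda^3\lambda)$, and (9) follows. Otherwise $s$ lies in a dense block $\mathcal B_m$, and $0<Y(s)<n$. With $D=D_m$, (15) gives
$$
|\Delta|\le C\Lambda\sqrt{\lambda D}\le D/(8\Lambda),
$$
so $\hat s\in\mathcal B_m^*$. Let $\mathcal A$ be the set of indices active for $\mathcal B_m^*$. By (4) and (11),
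$$
\sum_{i\in\mathcal A}u_i(\hat s)\eta_i(s)=\sum_{i\in\mathcal A}u_i(\hat s)\bigl(G_i(\hat s)-G_i(s)\bigr)+O(1/D).\tag{16}
$$
We have $u_i'=u_i(\chi_i-(1-2G_i)u_i)$, and $\chi_i$ is monotone in $i$ by (3). Thus (12) yields $\|(u_i'(z))_{i\in\mathcal A}\|\le C\Lambda^2/D^2$ on $\mathcal B_m^*$. Put $I=\sum_{i=1}^nu_i(s)g_i(s)$. By (13) and (11), the left-hand side of (16) equals
$$
IW^{\rm L}(s)+O\bigl(|\Delta|\Lambda^2D^{-2}\sqrt{\lambda D}+1/D\bigr)=IW^{\rm L}(s)+O(\Lambda^3\lambda/D).
$$
For $i\in\mathcal A$, the logarithmic derivatives of $u_i$ and $g_i$ are $O(\Lambda/D)$ on $\mathcal B_m^*$. Using (11) again, the right-hand side of (16) equals
$$
I\Delta\bigl(1+O(\Lambda|\Delta|/D)\bigr)+O(1/D).
$$
Since $I\ge1/V(s)\ge c/D$, we conclude that $\Delta=W^{\rm L}(s)+O(\Lambda^3\lambda)$. This proves (9) for ${\rm Z=L}$.

*Step 3: Summing the Green's function over blocks.* Put $\theta_m(x)=\sup_{\mathcal B_m^*\cap(0,n)}\Theta(x,\cdot)$. We claim that for all $x\in(0,n)$,
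$$
\sum_m\sup_{\mathcal B_m^*}e^{-\varrho(x,\cdot)/2}\le C,\qquad
\sum_m\theta_m(x)\le C\lambda,\qquad
\sum_{m\text{ sparse}}\sup_{\mathcal B_m^*}\Gamma(x,\cdot)\le C\lambda.\tag{17}
$$
The integral of $(V+C_*\lambda)^{-1}$ over any block but the last is at least $1/9$. Its integral between $z_m$ and a point of $\mathcal B_m^*$ is at most $1/3$. Thus $\varrho(x,z)\ge|m-l|/9-1$ for $x\in\mathcal B_l^*$ and $z\in\mathcal B_m^*$. This proves the first bound. By Lemma 8(d) it also gives $\theta_m(x)\le\min\{1,C\sqrt n\,e^{-|m-l|/18}\}$, which proves the second.

For the third, let $z\ge x$ belong to the union of the sparse $\mathcal B_m^*$, and let $z^*$ be the smallest such point. Then
$$
\Gamma(x,z)\le\Gamma(z^*,z)\le C\lambda e^{-\varrho(z^*,z)/2}.
$$
Points $z\le x$ are treated in the same way. Now apply the first bound.

*Step 4: Linearizing $T$.* Define
$$
T_1(x)=\sum_{i:\,S_i\text{ in a dense block}}\Gamma(x,S_i)\chi_i(S_i)-\int_0^n\Gamma(x,z)J(z)M(z)\,dz .
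$$
We show that for all $x\in(0,n)$ and $y\in\{0,\dots,n\}$,
$$
W^{\rm E}(x)=M(x)+T_1(x)+O(\epsilon_n),\qquad T(y)=T_1(y)+O(\epsilon_n).\tag{18}
$$
Integrating the identity $\Gamma'(x,z)=\Gamma'(x,n)+1_{[z\le x]}-\int_z^n\Gamma(x,\cdot)J$ with respect to $dM(z)$ gives
$$
\sum_i\Gamma'(x,S_i)=M(x)-\int\Gamma(x,\cdot)JM .
$$
If $S_i\in\mathcal B_m$, then on $\Omega_1$,
$$
\Gamma(x,S_i)|\chi_i(S_i)|\le\theta_m(x)V(S_i)|\chi_i(S_i)|\le C\Lambda\theta_m(x).
$$
Each sparse block contains $O(\lambda)$ observations. So the first part of (18) follows from (17).

The second part is trivial for $y\in\{0,n\}$. Let $0<y<n$. By (17), observations in sparse blocks contribute $O(\lambda^2)$ to $T(y)$. By (10) and Lemma 8(a), the sparse blocks contribute $O(\lambda)$ to the integral in $T_1(y)$.

Now fix a dense block $\mathcal B=\mathcal B_m$, and put $D=D_m$, $\theta=\theta_m(y)$ and $f_i=\Gamma(y,\cdot)\chi_i$. On $\mathcal B_m^*$ we have $\Gamma(y,\cdot)\le C\theta D$, $|\Gamma'(y,\cdot)|\le\theta$ and $J\le C\Lambda^2/D^2$. For active $i$, (12) therefore gives
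$$
|f_i'|\le C\theta\Lambda^2/D,\qquad|f_i''|\le C\theta\Lambda^3/D^2\quad\text{away from }y .
$$
If $y\in\mathcal B_m^*$, then $\theta=1$, and $f_i'$ has a jump of size $O(\Lambda/D)$ at $y$.

For $S_i\in\mathcal B$, the difference $e_i=Q_i-S_i=M(S_i)-1/2$ is $O(\sqrt{\lambda D})$. By (10), $y$ lies between $S_i$ and $Q_i$ for only $O(\sqrt{\lambda D})$ of these indices. Taylor's formula thus yields
$$
\sum_{S_i\in\mathcal B}f_i(Q_i)=\sum_{S_i\in\mathcal B}f_i(S_i)+\sum_{S_i\in\mathcal B}e_if_i'(S_i)+O(\theta\Lambda^3\lambda).\tag{19}
$$

Let $\xi_i=f_i'1_{\mathcal B}$ for active $i$, and $\xi_i=0$ otherwise. These functions are deterministic and bounded by $b=C\theta\Lambda^2/D$. We have
$$
e_i=M_{i-1}(S_i)+(M-M_i)(S_i)+O(1).
$$
Consider the variables
$$
M_{i-1}(S_i)\xi_i(S_i)-\int M_{i-1}\xi_ig_i ,
$$
each multiplied by the indicator that $|M_{i-1}|\le Cd$ everywhere, with $C$ as in (10). They are martingale differences bounded by $Cb\sqrt{\lambda D}$. Since $\sum_i\int_{\mathcal B}g_i\le D$, their conditional variances sum to at most $Cb^2\lambda D^2$. The same holds for $M-M_i$ with the order of the indices reversed.

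Let $\Omega_3$ be the event that both martingale sums are $O(b\lambda D)$ for all $y$ and all dense blocks. The indicators equal one on $\Omega_2$. Hence, on the events defined so far,
$$
\sum_{S_i\in\mathcal B}e_if_i'(S_i)=\int_{\mathcal B}M\sum_{i\text{ active}}f_i'g_i+O(\theta\Lambda^2\lambda).
$$
For every $i$, Lemma 7 gives $|f_i'|g_i\le C\theta v_i\Lambda_i^3/D^2$ on $\mathcal B$. By (11), including the inactive indices changes the integral by $O(\theta)$. By (2), the full sum is $\sum_if_i'g_i=-\Gamma(y,\cdot)J$. Insert this into (19) and sum over the dense blocks. By (17), the total error is $O(\Lambda^3\lambda^2)$, which proves (18).

*Step 5: The estimator E.* Let $\Omega_4$ be the event that
$$
\Bigl|\sum_{i\text{ active for }\mathcal B_m^*}\chi_i(S_i)1_{[S_i\in\mathcal J]}\Bigr|\le C\Lambda\sqrt{\lambda/D_m}\tag{20}
$$
for all dense blocks and all $\mathcal J=\mathcal B_m\cap(y,y']$ with integers $y,y'$. Proposition 6(a) applies because the summands are $O(\Lambda/D_m)$, the variance is $O(\Lambda^2/D_m)$, and the mean is $O(1/D_m)$ by (2) and (11). On $\Omega_2$, inequality (20) extends to all subintervals of $\mathcal B_m$, since the additional error is $O(\lambda\Lambda/D_m)$.

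Split $T_1(x)=T_1^-(x)+T_1^+(x)$ into the contributions from $(0,x]$ and from $(x,n)$. We claim that
$$
|T_1^\pm(x)|\le C\Lambda d(x).\tag{21}
$$
The function $\Gamma(x,\cdot)$ is monotone on either side of $x$. Integrating (20) over its level sets shows that a dense block contributes at most $C\Lambda\sqrt{\lambda/D_m}\,\sup_{\mathcal B_m}\Gamma(x,\cdot)$ to the sum in $T_1^\pm(x)$. By Lemma 8(d) and (17), these bounds add up to $O(\Lambda\sqrt{\lambda V(x)})$. For the integral, Lemma 8(a) and Cauchy–Schwarz give
$$
\int\Gamma(x,\cdot)J|M|\le C\int\Gamma(x,z)J(z)\bigl(d(x)+\sqrt{\lambda|z-x|}\bigr)dz\le Cd(x).
$$
This proves (21).

The function $T_1$ is continuous on $(0,n)$. Away from the $S_i$, its derivative is $(\varphi_2'/\varphi_2)T_1^-+(\varphi_1'/\varphi_1)T_1^+$. By (7), (21) and Lemma 8(c),
$$
|T_1'|\le C\Lambda^2\sqrt{\lambda/V}\qquad\text{where }V\ge\lambda.\tag{22}
$$
If $s$ lies in a dense block, (10) and (22) give $T_1(Y(s))-T_1(s)=O(\Lambda^2\lambda)$. If $s$ lies in a sparse block, both terms are $O(\Lambda\lambda)$ by (21). Together with (18), this shows that
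$$
Y(s)+T(Y(s))=s+W^{\rm E}(s)+O(\epsilon_n),\qquad|W^{\rm E}(s)|\le C(\Lambda d(s)+\epsilon_n).
$$

It remains to account for the maximum and the minimum in the definition of $\hat F_n^{\rm E}$. Let $\mathcal Z=\{V\le C'\Lambda^4\lambda\}$ with $C'$ large. On $\mathcal Z$ we have $T_1=O(\epsilon_n)$ by (21). On each component of its complement, $x+T_1(x)$ is nondecreasing by (22). Considering the first and last points of $\mathcal Z$ in $[y',y]$, if there are any, we obtain
$$
y'+T_1(y')\le y+T_1(y)+C\epsilon_n\qquad\text{for all }y'\le y.
$$
By (18), the running maximum therefore changes $Y(s)+T(Y(s))$ by $O(\epsilon_n)$. The resulting value is at most
$$
s+C(\Lambda d(s)+\epsilon_n)\le s+V(s)+C\epsilon_n\le n+C\epsilon_n .
$$
So truncation at $n$ also changes it by $O(\epsilon_n)$. This proves (9) for ${\rm Z=E}$, and part (a) is established.

*Step 6: The original scale.* Let $s=H(t)$, $V(s)\ge1$ and $|\Delta|\le V(s)/(2\Lambda)$. Lemma 7 gives
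$$
\frac{h(t)}{h(H^{-1}(s+\Delta))}=1+O\Bigl(\frac{\Lambda|\Delta|}{V(s)}\Bigr),\qquad
h(t)\bigl(H^{-1}(s+\Delta)-t\bigr)=\Delta+O\Bigl(\frac{\Lambda\Delta^2}{V(s)}\Bigr).\tag{23}
$$
By (9), $\Delta=\hat s^{\rm Z}-s$ satisfies $|\Delta|\le C(\Lambda\sqrt{\lambda V(s)}+\epsilon_n)$. If $V(s)\ge C'\Lambda\epsilon_n$ with $C'$ large, then (23) applies and $\Lambda\Delta^2/V(s)=O(\epsilon_n)$. This proves (b).

For all other $s$, both $\Delta$ and $W^{\rm Z}(s)$ are $O(\epsilon_n)$. Since $|\hat B_n^{\rm Z}(t)-t|\le|\Delta|/\inf h$, part (c) follows. ∎

**Proof of Corollary 2.** Let $s=H(t)$. We may assume that $V(s)\ge C'\Lambda\epsilon_n^2$ with $C'$ large, since otherwise the first bound is trivial. By (8) and Lemma 8,
$$
v:=\operatorname{Var}W^{\rm Z}(s)\ge\gamma(s)\ge cV(s)/\Lambda\ge1.
$$
Apply Theorem 1(b) with $a=1$. Outside an event of probability at most $1/n$, the standardized estimator differs from $W^{\rm Z}(s)/\sqrt v$ by at most $C\epsilon_n\sqrt{\Lambda/V(s)}$.

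Let $\xi_i$ be the summands of $W^{\rm Z}(s)$. We claim that $\sum_i\mathbb E|\xi_i|^3\le C\Lambda v+C$.

- For ${\rm Z=M}$ this is clear.
- For ${\rm Z=L}$, Lemma 7 gives $|\xi_i|\le C\Lambda_i(s)|\eta_i(s)|$. This is $O(\Lambda)$ for the indices active for $\{s\}$, and (11) handles the others.
- For ${\rm Z=E}$ we have $|\xi_i|\le1+V(S_i)|\chi_i(S_i)|\le C\Lambda_i(S_i)$. This is $O(\Lambda)$ unless the uniform variable $G_i(S_i)$ lies within $n^{-4}$ of $0$ or $1$. That event contributes $O(n^{-4}\lambda^3)$ to $\mathbb E|\xi_i|^3$.

Proposition 6(b) now gives the first assertion.

For ${\rm Z=M,L}$, the estimator is a function of the independent indicators $1_{[S_i\le s]}$. Their most likely configuration has probability $\prod_i\max(G_i(s),1-G_i(s))\ge e^{-4V(s)}$. ∎

**Proof of Corollary 3.** Here constants may depend on $k$ and $(\pi_r)$. For large $n$ we have $cn\le h\le kn$. The minimum $S_{(1)}$ of the $S_i$ satisfies $\mathbb P(S_{(1)}\le x)\le x$ and $\mathbb P(S_{(1)}>x)\le e^{-x}$. So $S_{(1)}$ and its reciprocal are $O_p(1)$. The same is true of $n-S_{(n)}$, where $S_{(n)}$ is the maximum. Theorem 1(c) now gives the asserted rate for $H(t)\in[S_{(1)},S_{(n)}]$.

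For $s=H(t)<S_{(1)}$ all three estimators vanish, and $|W^{\rm M}(s)|,|W^{\rm L}(s)|\le ks$. On this range $W^{\rm E}$ is a multiple of the convex function $\varphi_1$, so $|W^{\rm E}(s)|/s$ is nondecreasing. By Theorem 1(a), this ratio is at most $1+C\epsilon_n/S_{(1)}$. The numerator in (1) is therefore $O_p(\epsilon_n)\sqrt n\,t$, uniformly on a range where $t=O_p(1/n)$. This gives the same rate, and the right tail is symmetric.

By Theorem 1(c), it remains to prove weak convergence of $\mathbb V_n^{\rm E}$. By (3), the functions $n^2J(nx)$ converge pointwise on $(0,1)$ and are bounded by $C/(x(1-x))$. Dominated convergence in the Picard series for (5) shows that $\Gamma(nx,nz)/n$ converges. The convergence is uniform because these functions are 1-Lipschitz in each argument. Hence the covariance functions of $\mathbb V_n^{\rm E}$ converge.

Next write
$$
\Gamma(s,z)\chi_i(z)=\Bigl(\frac{\Gamma(s,z)}z+\frac{\Gamma(s,z)}{n-z}\Bigr)\frac{z(n-z)\chi_i(z)}n .
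$$
The two quotients in parentheses are unimodal in $z$ and take values in $[0,1]$. By (3), the last factor and its derivative are uniformly bounded as functions of $H^{-1}(z)$. Also, $\Gamma'(s,\cdot)$ has two monotone pieces and is bounded by one. Thus the summands of $W^{\rm E}$ belong to a fixed ball of functions of bounded variation. Such a ball is a Donsker class (van der Vaart 1998, Example 19.11).

Consequently, strata with $\pi_r=0$ contribute $o_p(1)$ uniformly. The contributions of the other strata are asymptotically equicontinuous, because $\operatorname{Var}(W^{\rm E}(s)-W^{\rm E}(s'))\le2|s-s'|$. Lindeberg's theorem gives convergence of the finite-dimensional distributions. ∎

**Proof of Theorem 4.** Let $s=H(t)$, $f=\Gamma(s,\cdot)/\sqrt{\gamma(s)}$ and $\kappa=b/\sqrt{\gamma(s)}$. We may assume that $b\Lambda/\sqrt{V(s)}$ is smaller than a suitable absolute constant. Then $\kappa\le Cb\sqrt{\Lambda/V(s)}\le1/2$.

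For $|\theta|\le b$, the map $\tau_\theta(z)=z+\theta f(z)$ is an increasing bijection of $[0,n]$, with $|\tau_\theta'-1|\le\kappa$ and $|f\circ\tau_\theta-f|\le\kappa f$. Moreover,
$$
F_\theta=H^{-1}\circ\tau_\theta\circ H\circ F_o\in\mathcal F_b .
$$
Under $F_\theta$, the observation $X_i$ has density $((g_i\circ\tau_\theta)\tau_\theta')\circ H\circ F_o$ with respect to $d(H\circ F_o)$. Its score is $f'/\tau_\theta'+f\cdot(\chi_i\circ\tau_\theta)$, evaluated at $H(F_o(X_i))$, and has mean $\int(f\cdot(g_i\circ\tau_\theta))'=0$. By (2), the total Fisher information is
$$
\int\frac{f'^2}{\tau_\theta'}+\int(f\circ\tau_\theta^{-1})^2J\le\frac{\mathcal E(f,f)}{(1-\kappa)^2}=\frac1{(1-\kappa)^2}.
$$
By (23), the function $p(\theta)=F_\theta(x)=H^{-1}(s+\theta\sqrt{\gamma(s)})$ satisfies
$$
p'(\theta)=\frac{\sqrt{\gamma(s)}}{h(t)}\Bigl(1+O\bigl(b\Lambda/\sqrt{V(s)}\bigr)\Bigr).
$$
Since $K_n^{\rm E}(t)=n\gamma(s)/h(t)^2$, Proposition 6(c) proves the lower bound.

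For the upper bound, let $F\in\mathcal F_b$ and $t'=F(x)$. By (23) and the Lipschitz continuity of $V$ and $\gamma$, we have $\nu(t')/\nu(t)\to1$ and $K_n^{\rm E}(t')/K_n^{\rm E}(t)\to1$, uniformly in $F$. Theorem 1(b) and Minkowski's inequality then bound the normalized risk by $(1+o(1))K_n^{\rm E}(t)+n^{1-a}$. Eventually $\gamma(s)\ge1$, so $K_n^{\rm E}(t)\ge1/(nk^2)$. The term $n^{1-a}$ is therefore negligible for large $a$. ∎

**Proof of Theorem 5.** Let $s=H(t)$. The variances of $W^{\rm E}(s)$, $W^{\rm L}(s)$ and $W^{\rm M}(s)$ are $\gamma(s)$, $1/\sum_iu_i(s)g_i(s)$ and $V(s)$. So the weak inequalities in (a), and part (b), follow from (8) and Lemmas 7 and 8(c).

If $K_n^{\rm E}(t)=K_n^{\rm L}(t)$, then $W^{\rm E}(s)=W^{\rm L}(s)$ almost surely, by (8). Taking covariances with $\eta_i(z)$ for $z<s$ gives $\Gamma(s,z)g_i(z)=c_iG_i(z)$ with constants $c_i>0$. Hence the rational functions $B_{R_i}/\beta_{R_i}$ are proportional to each other. Since $B_r/\beta_r$ has exact order $(1-x)^{r-k}$ as $x\to1$, all ranks coincide. This completes (a).

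For (c), let $m=(k+1)/2$. Take $N_{n1}=N_{nk}=2^k$ and $N_{nm}=k$, and leave all other strata empty. The density $\beta_m$ is maximal at $1/2$, where it has order $\sqrt k$. Therefore
$$
\frac n{K_n^{\rm L}(1/2)}=\sum_rN_{nr}\frac{\beta_r^2}{B_r(1-B_r)}(1/2)\le Ck^2 .
$$
Let $\hat B_{nr}$ be the empirical distribution function of the $F(X_i)$ in stratum $r$. By Lemma 8(b), the covariance of $\hat B_{nr}(x)$ with $\mathbb V_n^{\rm E}(1/2)/\sqrt n$ has the form $\beta_r(x)q(x)$. Here $q$ does not depend on $r$, and $q(1/2)=K_n^{\rm E}(1/2)/n$. With $x=k^{1/k}/2\in(1/2,1)$, the statistic
$$
A=\frac{\hat B_{nm}(1/2)-\hat B_{nm}(x)}{\beta_m(1/2)}+\frac{\beta_m(x)}{\beta_m(1/2)}\,\frac{\hat B_{nk}(x)}{\beta_k(x)}
$$
thus has covariance $q(1/2)$ with $\mathbb V_n^{\rm E}(1/2)/\sqrt n$. By Cauchy–Schwarz,
$$
\frac{K_n^{\rm E}(1/2)}n\le\operatorname{Var}A\le\frac{x-1/2}{k\beta_m(1/2)}+\frac1{k^2(2x)^k}\le Ck^{-5/2}\log k .
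$$
This proves (c).

For (d), note that $h\equiv n$ and $\sigma^2(x)=(k-1)x(1-x)$. Hence $\bar\Gamma(t,x)=\Gamma(nt,nx)/n$ is the Green's function on $[0,1]$ for the potential $(k-1)/(x(1-x))$, and $K_n^{\rm E}(t)=\bar\Gamma(t,t)$.

The functions $p_j(x)=\int_0^xP_j$, $j\ge1$, vanish at $0$ and $1$ and satisfy $-p_j''=j(j+1)p_j/(x(1-x))$, as in Anderson and Darling (1952). Expand $\bar\Gamma'(t,\cdot)=\sum_{j\ge1}c_jP_j$ in $L^2$. Lemma 8(a) with test function $p_j$ and an integration by parts give
$$
p_j(t)=c_j\Bigl(1+\frac{k-1}{j(j+1)}\Bigr).
$$
Since $\bar\Gamma(t,t)=\sum_jc_jp_j(t)$, the series follows.

By Lemma 8(a), $1/K_n^{\rm E}(t)$ is also the minimum of
$$
\int_0^1\Bigl(f'(x)^2+\frac{k-1}{x(1-x)}f(x)^2\Bigr)dx
$$
over Lipschitz functions with $f(t)=1$ and $f(0)=f(1)=0$. Let $q_-^2$ and $q_+^2$ be the smallest and largest values of the potential on $[t-\delta,t+\delta]\subset(0,1)$. Compare with the problems for these constant potentials on this interval, with free and with zero boundary values, respectively. This gives
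$$
2q_-\tanh(q_-\delta)\le1/K_n^{\rm E}(t)\le2q_+\coth(q_+\delta).
$$
Letting $k\to\infty$ and then $\delta\downarrow0$ yields the asymptotic formula for $K_n^{\rm E}(t)$.

Finally, for independent $\xi,\xi'\sim{\rm Bin}(k,t)$,
$$
K_n^{\rm M}(t)=\frac1k\sum_r\mathbb P(\xi\ge r>\xi')=\frac{\mathbb E|\xi-\xi'|}{2k}\sim\sqrt{\frac{t(1-t)}{\pi k}},
$$
by the central limit theorem and uniform integrability. ∎

## References

Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* 23, 193–212.

Azizi Kouhanestani, M., Zamanzade, E. and Goli, S. (2024). Statistical inference on the cumulative distribution function using judgment post stratification. arXiv:2405.01072.

Bickel, P. J. (1986). Efficient testing in a class of transformation models. In *Papers on Semiparametric Models at the ISI Centenary Session* (R. D. Gill and M. N. Voors, eds.), CWI Report MS-R8614.

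Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam*. Springer.

Chen, Z. (2001). Non-parametric inferences based on general unbalanced ranked-set samples. *J. Nonparametr. Stat.* 13, 291–310.

Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* 29, 972–994.

Dabrowska, D. M. (2006). Estimation in a class of semiparametric transformation models. arXiv:math/0511506.

Davies, E. B. and Harrell, E. M. (1987). Conformally flat Riemannian metrics, Schrödinger operators, and semiclassical approximation. *J. Differential Equations* 66, 165–188.

Dümbgen, L. and Zamanzade, E. (2020). Inference on a distribution function from ranked set samples. *Ann. Inst. Statist. Math.* 72, 157–185. arXiv:1304.6950.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3, 100–118.

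Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Huang, J. (1997). Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. *Ann. Statist.* 25, 1036–1049.

Kvam, P. H. and Samaniego, F. J. (1994). Nonparametric maximum likelihood estimation based on ranked set samples. *J. Amer. Statist. Assoc.* 89, 526–537.

MacEachern, S. N., Stasny, E. A. and Wolfe, D. A. (2004). Judgement post-stratification with imprecise rankings. *Biometrics* 60, 207–215.

McIntyre, G. A. (1952). A method for unbiased selective sampling, using ranked sets. *Aust. J. Agric. Res.* 3, 385–390.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Stokes, S. L. and Sager, T. W. (1988). Characterization of a ranked-set sample with application to estimating distribution functions. *J. Amer. Statist. Assoc.* 83, 374–381.

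van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
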